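# Ergodic Theorems for Markovian Decision Processes with Compact Decision Sets

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the growth, as $N\to\infty$, of the functions defined by

$$f_N(x)=\max_q\Big[b(x,q)+\int P_q(x,dy)\,f_{N-1}(y)\Big],\qquad N=1,2,\dots,\qquad f_0=0. \tag{1}$$

The state $x$ lies in an arbitrary measurable space, and the return $b$ is bounded. The decision $q$ ranges over a finite set, or over a compact set on which the data are continuous in the sense of §2. Any other bounded $f_0$ changes $f_N$ by a bounded amount.

For finitely many states, with transition probabilities bounded away from zero, Bellman [1] proved two things: $f_N/N$ has a limit, and this limit is the best average return of a stationary policy. He went on to consider weakening the positivity, and he pointed to continuous state spaces. With infinitely many states either conclusion can fail, and the first can hold without the second.

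Under the assumptions just named we prove three theorems, none of which requires irreducibility.

Theorem 1 shows that, taken over all return functions, Bellman's first conclusion implies his second. If $f_N(x)/N$ converges at a given state for every return function, then its limit is always the supremum of the average returns of deterministic stationary policies. For finite decision sets we also give a necessary and sufficient condition for this in terms of the transition law and the initial state alone.

Theorem 2 shows that, with no further hypothesis on the transition law, the same formula holds for the lower limit outside a set of return functions of the first category, in the topology of convergence in measure.

Theorem 3 establishes convergence, in mean or almost everywhere, under two forms of the condition that the decision maker cannot concentrate the process on vanishing sets. With a single decision it is the ergodic theorem of Birkhoff and Hopf for bounded functions.

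For finitely many states and compact decision sets, stationary policies were shown to be nearly optimal by Chitashvili [2]. For general state spaces the theory surveyed in [3] rests mainly on recurrence conditions or on bounds for relative values. Ross [4] and Lehrer and Sorin [5] give examples of what can go wrong. Monderer and Sorin [6] showed that even uniform convergence, for one return function, does not provide a policy that is good for all long horizons.

The closest results without irreducibility are those of Renault [7], Renault and Venel [8], and Venel and Ziliotto [9]. They assume precompactness in the uniform norm, or non-expansive transitions on a compact space. Their hypotheses force uniform convergence, and so exclude Birkhoff's theorem. Wittmann's non-linear form [11] of Hopf's theorem [10] requires non-expansiveness in $L^1$, which maximization destroys in general. The theorem of Gouëzel and Karlsson [12] describes random products of non-expansive maps along a single functional.

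Several of our tools are borrowed. Invariant measures on states and decisions are used as in [13], [14] and [9]. The use of category is suggested by Saks's proof [15] of the Vitali–Hahn–Saks theorem. The inductions of §6 adapt the covering argument of Katznelson and Weiss [16], a relative of which is Lemma 3.4 of [7].

**2. Statement of Results.** Let $X$ be a measurable space, and for each $q\in Q$ let $P_q(x,E)$ be a transition probability on $X$. Throughout, one of the following conditions is in force, the first being a special case of the second.

(1)

A. $Q$ is finite.

B. $Q$ is a compact metric space, and $P_q(x,E)$ is continuous in $q$ for every $x$ and every measurable $E$.

A *return function* is a bounded function $b(x,q)$, measurable in $x$ and continuous in $q$. For bounded measurable $u$ write

$$P_qu(x)=\int P_q(x,dy)u(y),\qquad Ru=\max_q P_qu. \tag{2}$$

Thus $R^tu(x)$ is the greatest expected value of $u$ after $t$ stages. A *stationary policy* is a measurable map $\pi:X\to Q$. With $b_\pi(x)=b(x,\pi(x))$ and $P_\pi(x,\cdot)=P_{\pi(x)}(x,\cdot)$, its average return is

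$$r_\pi=\liminf_{N\to\infty}\frac{b_\pi+P_\pi b_\pi+\cdots+P_\pi^{N-1}b_\pi}{N}. \tag{3}$$

Fix a probability measure $\nu$, the law of the initial state. It may be a point mass. Put

$$h_N(b)=\frac1N\int f_N\,d\nu .$$

Measurable rules $q_t=\pi_t(x_t)$, $0\le t<N$, determine a *frequency measure* on $X\times Q$, namely the average of the laws of the $N$ pairs $(x_t,q_t)$. Let $\Gamma_N$ be the convex hull of these measures.

Let $\Gamma$ be the convex set of finite measures $\gamma\ge0$ on $X\times Q$ such that

$$\int P_qu(x)\,d\gamma=\int u(x)\,d\gamma\le\sup_{t\ge0}\int R^tu\,d\nu \tag{4}$$

for all bounded measurable $u\ge0$. These are the *accessible steady states*. Their mass is at most one, and the zero measure is among them.

**Theorem 1.** *Under* (1A) *or* (1B), *the following statements are equivalent.*

*a. For every return function $b$, the sequence $h_N(b)$ converges.*

*b. For every return function $b$, the sequence $f_N/N$ converges in $L^1(\nu)$ to a function $r$, with $r\ge r_\pi$ almost everywhere for each stationary policy $\pi$, and*

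$$\int r\,d\nu=\sup_\pi\int r_\pi\,d\nu. \tag{5}$$

*Under* (1A) *they are also equivalent to:*

*c. Whenever $N_k\to\infty$ and $\gamma_k\in\Gamma_{N_k}$, the convex hull of $\{\gamma_k\}$ is at distance zero from $\Gamma$ in total variation.*

When $\nu$ is concentrated at $x$, equation (5) is Bellman's formula with a supremum in place of the maximum:

$$\lim_{N\to\infty} f_N(x)/N=\sup_\pi r_\pi(x). \tag{6}$$

For the next theorem take a dense sequence $q_1,q_2,\dots$ in $Q$, repetitions allowed, and set

$$\bar P=\sum_{j\ge1}2^{-j}P_{q_j},\qquad m=\sum_{t\ge0}2^{-t-1}\nu\bar P^t,\qquad d(b,b')=\int\max_q|b-b'|\,dm. \tag{7}$$

We identify return functions at distance zero. If $X$ is countable and $Q$ finite, convergence of a bounded sequence in this metric is pointwise convergence at the accessible states.

**Theorem 2.** *Assume* (1A) *or* (1B). *In the complete metric space of return functions with values in $[0,1]$, under the metric $d$, all $b$ outside a set of the first category satisfy*

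$$\liminf_{N\to\infty}h_N(b)=\sup_\pi\int r_\pi\,d\nu. \tag{8}$$

For these $b$, neither memory nor randomization can raise the lower limit of the expected average return above the supremum for stationary policies.

Finally, define

$$H_0u=0,\qquad H_Nu=u+RH_{N-1}u,\qquad S_Nu=\sum_{t=0}^{N-1}R^tu. \tag{9}$$

For a set $E$, the quantity $H_N1_E$ is the greatest expected number of visits to $E$ in $N$ stages. In $S_N1_E$ the probability of a visit is maximized separately for each stage, so $H_N1_E\le S_N1_E$.

**Theorem 3.** *Assume* (1A) *or* (1B). *Suppose that, for every sequence of measurable sets $E_j$ decreasing to the empty set,*

$$\lim_{j\to\infty}\ \limsup_{N\to\infty}\frac1N\int H_N1_{E_j}\,d\nu=0. \tag{10}$$

*Then statements a and b of Theorem 1 hold. If every such sequence satisfies the stronger condition*

$$\lim_{j\to\infty}\ \limsup_{N\to\infty}\frac1N\int S_N1_{E_j}\,d\nu=0, \tag{11}$$

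*then $f_N/N$ also converges $\nu$-almost everywhere, for every return function.*

We show in §7 that (10) alone does not give convergence almost everywhere.

**3. Preliminaries on Operators and Measures.** Adding a constant to $b$, or multiplying it by a positive constant, affects $f_N/N$ and $r_\pi$ in the same way. We therefore take $0\le b\le1$. All sets and functions below are measurable.

Suppose $F(x,q)$ is measurable in $x$ and continuous in $q$. Then $F$ is jointly measurable, and its maximum over $q$ is measurable and is attained by a measurable choice of $q$ ([17], 4.51 and 18.19). Consequently, if countably many inequalities $F_n(x,q)\ge0$ of this kind have a common solution for each $x$, they have a measurable one. It is enough to maximize $\sum 2^{-n}\max(-1,\min(F_n,0))$.

The operator $R$ is monotone, subadditive and positively homogeneous, and it commutes with the addition of constants. Dini's theorem on $Q$ shows that, for uniformly bounded functions,

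$$u_k\downarrow u\quad\text{implies}\quad Ru_k\downarrow Ru. \tag{1}$$

Induction on $n$ in (1.1) gives

$$f_{n+k}\le f_n+R^nf_k. \tag{2}$$

Set $g=\liminf f_N/N$. Clearly $0\le r_\pi\le g\le 1$. Fatou's lemma, applied in particular to $f_{N+1}\ge P_qf_N$ and to its analogue for a stationary policy, gives

$$Rg\le g,\qquad P_\pi r_\pi\le r_\pi,\qquad \int g\,d\nu\le\liminf h_N(b). \tag{3}$$

Backward induction gives

$$h_N(b)=\max_{\gamma\in\Gamma_N}\int b\,d\gamma. \tag{4}$$

For $\gamma\in\Gamma_N$ and $0\le u\le1$ we have

$$\Big|\int P_qu\,d\gamma-\int u\,d\gamma\Big|\le\frac1N,\qquad \int u\,d\gamma\le\max_{t<N}\int R^tu\,d\nu, \tag{5}$$

the first inequality by telescoping.

The measure $m$ satisfies $\nu\le2m$ and $m\bar P\le2m$. Hence, if $u\ge0$ vanishes $m$-almost everywhere, so does each $P_{q_j}u$, and by continuity so does $Ru$. Thus every member of $\Gamma_N$ or $\Gamma$ has a marginal on $X$ that is absolutely continuous with respect to $m$. For each such $\gamma$, the integral $\int b\,d\gamma$ is continuous in the metric $d$.

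Each $h_N$ is continuous as well. Indeed, let $d(b_k,b)\to0$. Every subsequence has a further subsequence along which $u_k=\max_q|b_k-b|$ tends to zero $m$-almost everywhere. Applying (1) to $\sup_{l\ge k}u_l$ gives $\int R^tu_k\,d\nu\to0$ for each $t$. Now use (4) and (5).

We shall need four known results.

(i) *The biting lemma* [18]. A bounded sequence in $L^1(m)$ has a subsequence for which there are sets $E_1\supset E_2\supset\cdots$, with $m(E_j)\to0$, such that the subsequence is uniformly integrable on each $X\setminus E_j$.

(ii) *Compactness* (see [19]). Suppose the marginals on $X$ of a sequence of finite measures on $X\times Q$ have uniformly integrable densities with respect to $m$. Then there are a subsequence and a measure with absolutely continuous marginal such that the integrals of every return function converge to its integral under that measure.

(iii) *Hopf's theorem* [10]. If a transition probability $P$ has a finite invariant measure $\mu$, then $N^{-1}\sum_{t<N}P^tu$ converges $\mu$-almost everywhere for bounded $u$.

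(iv) *The minimax theorem* [20]. Let a real function on $K\times C$ be affine in each variable and continuous in the first, where $K$ is compact and convex and $C$ is convex. Then $\min_K\sup_C=\sup_C\min_K$.

**Lemma 1.** *Let $\gamma_k\in\Gamma_{N_k}$, with $N_k\to\infty$. There are a subsequence, decreasing sets $E_j$ with $m(E_j)\to0$, and a measure $\gamma\in\Gamma$, such that*

$$\int\psi\,d\gamma_k\to\int\psi\,d\gamma \tag{6}$$

*for every return function $\psi$ that vanishes on some $E_j\times Q$.*

*Proof.* Apply (i) to the densities of the marginals. With $E_0=X$, apply (ii) on each $E_{j-1}\setminus E_j$ and take a diagonal subsequence. Let $\gamma$ be the sum of the limits. Then (6) holds, and $\gamma$ has mass at most one and an absolutely continuous marginal.

Let $0\le u\le1$ and $u_i=u1_{X\setminus E_i}$. By (5) and (6),

$$\int u_i\,d\gamma\le\sup_t\int R^tu\,d\nu,\qquad \int_{(X\setminus E_j)\times Q}P_qu_i\,d\gamma\le\int u_i\,d\gamma.$$

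Let $i,j\to\infty$. Since $\bigcap E_i$ is $m$-null, $P_qu_i(x)$ increases to $P_qu(x)$ for almost all $x$ and all $q$. We obtain the inequality in (2.4), together with $\int P_qu\,d\gamma\le\int u\,d\gamma$. Replacing $u$ by $1-u$ turns the latter into an equality. ∎

**4. Proof of Theorems 1 and 2.** We first pass from steady states to stationary policies. Write

$$\rho(b)=\sup_{\gamma\in\Gamma}\int b\,d\gamma.$$

**Lemma 2.** *For $0\le b\le1$ we have $\rho(b)\le\int g\,d\nu$. If equality holds, then $\sup_\pi\int r_\pi\,d\nu=\int g\,d\nu$.*

*Proof.* Take $\gamma\in\Gamma$. Since $Q$ is compact metric, we may write $\gamma=\mu(dx)\sigma(x,dq)$. Set

$$c(x)=\int b(x,q)\,\sigma(x,dq),\qquad P(x,\cdot)=\int P_q(x,\cdot)\,\sigma(x,dq).$$

Then $\mu$ is invariant under $P$, and $f_N\ge\sum_{t<N}P^tc$. By (iii) and bounded convergence,

$$\int c\,d\mu'\le\int g\,d\mu'\qquad\text{for every finite $P$-invariant measure }\mu'. \tag{1}$$

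Moreover $\int g\,d\mu\le\int g\,d\nu$, by (2.4) and (3.3). This proves the first assertion.

Now assume equality. Fix $\varepsilon>0$ and choose $\gamma$ with $\int b\,d\gamma\ge\int g\,d\nu-\varepsilon^2$. Then

$$\int(g-c)\,d\mu\le\varepsilon^2,\qquad \int g\,d\mu\ge\int g\,d\nu-\varepsilon^2. \tag{2}$$

We shall find a set $A$ carrying most of $\mu$, a policy that earns nearly $g$ while remaining in $A$, and a way of reaching $A$.

*The set $A$.* Following the proof of Hopf's maximal lemma, put

$$w=g-\varepsilon-c,\qquad D_0=0,\qquad D_{n+1}=(w+PD_n)^+.$$

The functions $D_n$ increase to a limit $D\le\infty$, and $D=(w+PD)^+$. Thus $D(x)$ is finite exactly when $PD(x)$ is finite, and $P$ cannot leave the set $\{D<\infty\}$.

Let $\mu'$ be the restriction of $\mu$ to this set. The measure $\mu'P$ is carried by the same set, is at most $\mu$, and has the mass of $\mu'$. Hence $\mu'$ is invariant, and so is $\mu''=\mu-\mu'$. It follows that

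$$0\le\int(D_{n+1}-D_n)\,d\mu''=\int(D_{n+1}-PD_n)\,d\mu''=\int\max(w,-PD_n)\,d\mu''.$$

Since $PD_n\to\infty$ on $\{D=\infty\}$, bounded convergence gives $\int w\,d\mu''\ge0$. By (1) and (2),

$$\varepsilon\,\mu''(X)\le\int(g-c)\,d\mu''\le\int(g-c)\,d\mu\le\varepsilon^2 .$$

The sequence $P^tg$ decreases. The function $e=g-\lim P^tg$ satisfies $0\le Pe\le e$ and $\int e\,d\mu=0$. Therefore

$$A=\{D<\infty,\ e=0\}\qquad\text{satisfies}\qquad\mu(X\setminus A)\le\varepsilon. \tag{3}$$

*The policy on $A$.* Let $x\in A$. We claim that some $q$ satisfies

$$P_qg(x)=g(x),\qquad P_qe(x)=0,\qquad b(x,q)-P_qD(x)\ge g(x)-\varepsilon-D(x). \tag{4}$$

Since $e(x)=0$, we have $Pg(x)=g(x)$ and $Pe(x)=0$. As $P_qg\le g$ and $P_qe\ge0$, the first two relations hold for $\sigma(x,\cdot)$-almost all $q$. The third holds on average, because $D\ge w+PD$, and so it holds on a set of positive measure. This proves the claim.

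The third relation is equivalent to the countable family obtained by replacing $P_qD$ with $P_qD_n$. By §3 there is a measurable solution $q=\pi(x)$ on $A$.

By (4), $P_\pi(x,A)=1$ for $x\in A$, and induction gives

$$\sum_{t<N}P_\pi^tb_\pi\ge N(g-\varepsilon)-D\qquad\text{on }A.$$

Thus $r_\pi\ge g-\varepsilon$ on $A$, however $\pi$ is defined elsewhere.

*The policy outside $A$.* Here we use discounting, as in Blackwell [21]. By (2.4), we may choose $t$ and then $\alpha\in(0,1)$ so that

$$\alpha^t\int R^t(g1_A)\,d\nu\ge\int_Ag\,d\mu-\varepsilon. \tag{5}$$

The contraction principle gives a bounded function $W$ with $W=g$ on $A$ and $W=\alpha RW$ outside $A$. The contraction preserves the inequalities $0\le W\le g$, so its fixed point satisfies them. Hence $W\ge\alpha RW$ everywhere, and

$$W\ge\alpha^tR^tW\ge\alpha^tR^t(g1_A). \tag{6}$$

Outside $A$ choose $\pi$ so that $P_\pi W=RW$. The bounded function $\Delta=W-\varepsilon-r_\pi$ is non-positive on $A$. Outside $A$ it satisfies $\Delta\le\alpha P_\pi\Delta$, by (3.3). Thus $\sup\Delta^+\le\alpha\sup\Delta^+$, and $\Delta\le0$ everywhere.

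Combining this with (6), (5), (3) and (2), we find

$$\int r_\pi\,d\nu\ge\int g\,d\nu-3\varepsilon-\varepsilon^2.$$

Since $r_\pi\le g$, the lemma follows. ∎

**5. Proof of Theorems 1 and 2 (Continued).** The limit in Lemma 1 may lose mass, and the lost mass may carry the whole return. A category argument overcomes this difficulty.

Fix a return function $b^*$ with $0\le b^*\le1$, and let $\mathcal B$ be the set of return functions with $0\le b\le b^*$. It is complete in the metric $d$, because a Cauchy sequence has a subsequence converging uniformly in $q$ for almost every $x$.

**Lemma 3.** *All $b\in\mathcal B$ outside a set of the first category in $\mathcal B$ satisfy*

$$\liminf h_N(b)\le\rho(b). \tag{1}$$

*Proof.* For rational $a$ and positive integers $n$, the sets

$$C(a,n)=\{b\in\mathcal B:\ h_N(b)\ge a\text{ for all }N\ge n\}$$

are closed. Their boundaries are therefore nowhere dense. Let $b$ lie on none of these boundaries, and take a rational $a<\liminf h_N(b)$. Then $b$ is interior to some $C(a,n)$. Consequently there is a $\delta>0$ such that $\phi b\in C(a,n)$ for all $\phi$ in

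$$\Phi=\Big\{\phi:X\to[0,1]\ :\ \int(1-\phi)\,dm\le\delta\Big\}.$$

The set $\Phi$ is convex and is compact in the weak* topology of $L^\infty(m)$. For $\gamma\in\Gamma_N$, the integral $\int\phi b\,d\gamma$ is weak* continuous in $\phi$, since the marginal of $\gamma$ has a density. By (3.4) and (iv), for each $N\ge n$ there is a single $\gamma_N\in\Gamma_N$ with

$$\int\phi b\,d\gamma_N\ge a-\frac1N\qquad\text{for all }\phi\in\Phi. \tag{2}$$

Apply Lemma 1 to these measures. Choose $j$ with $m(E_j)\le\delta$, and take $\phi=1_{X\setminus E_j}$ in (2). In the limit we obtain

$$\rho(b)\ge\int b\,d\gamma\ge\int\phi b\,d\gamma\ge a.$$

Letting $a$ increase to $\liminf h_N(b)$ proves (1). ∎

By Lemma 2 and (3.3), every $b$ with $0\le b\le 1$ satisfies

$$\rho(b)\le\int g\,d\nu\le\liminf h_N(b). \tag{3}$$

When (1) holds these are equalities, and Lemma 2 gives (2.8). The choice $b^*=1$ thus proves Theorem 2.

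*In Theorem 1, a implies b.* Let $b^*$ be the given return function, and put $h=\lim h_N(b^*)$. Apply Lemma 1 to measures attaining the maximum in (3.4) for $b^*$. We obtain a subsequence $\gamma_k$, sets $E_j$ and a limit $\gamma$. Consider the continuous functions

$$\ell_k(b)=\int b\,d\gamma_k+\int(b^*-b)\,d\gamma,\qquad b\in\mathcal B.$$

If $b=b^*$ on some $E_j\times Q$, then (3.6), applied to $b^*-b$, shows that $\ell_k(b)\to h$. Such functions $b$ are dense in $\mathcal B$, since $m(E_j)\to0$. Therefore

$$G=\{b:\limsup_k\ell_k(b)\ge h\}=\bigcap_n\bigcup_{k\ge n}\{\ell_k>h-1/n\}$$

is a countable intersection of dense open sets.

Given $\varepsilon>0$, the condition $\int(b^*-b)\,d\gamma<\varepsilon$ defines a non-empty open subset of $\mathcal B$. By Baire's theorem this subset contains a member $b$ of $G$ that satisfies (1). By hypothesis $h_N(b)$ converges, so

$$h-\varepsilon\le\limsup_k\int b\,d\gamma_k\le\lim_N h_N(b)\le\rho(b)\le\rho(b^*).$$

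Thus $h\le\rho(b^*)$. Now let $f_N$ and $g$ refer to $b^*$. By (3),

$$\lim h_N(b^*)=\int g\,d\nu=\rho(b^*). \tag{4}$$

Lemma 2 gives (2.5) with $r=g$. Finally, $(g-f_N/N)^+$ tends to zero boundedly, while $\int(f_N/N-g)\,d\nu\to0$ by (4). Hence $f_N/N\to g$ in $L^1(\nu)$.

That b implies a is immediate. It remains to treat c, with $Q$ finite.

*a implies c.* All the measures concerned belong to $L^1$ of the product of $m$ with counting measure on $Q$. If c fails, the Hahn–Banach theorem gives a return function $b$ with

$$\inf_k\int b\,d\gamma_k>\sup_{\gamma\in\Gamma}\int b\,d\gamma.$$

Adding a positive constant to $b$ preserves this inequality, since the $\gamma_k$ have mass one and the members of $\Gamma$ have mass at most one. After scaling we may assume $0\le b\le1$. Then $\lim h_N(b)>\rho(b)$, contrary to (4).

*c implies a.* Let $0\le b\le1$ and $a<\limsup h_N(b)$. Choose $N_k\to\infty$ and $\gamma_k\in\Gamma_{N_k}$ with $\int b\,d\gamma_k\ge a$. Their convex combinations obey the same inequality, so c gives $\rho(b)\ge a$. By (3), $h_N(b)$ converges.

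This completes the proof of Theorem 1.

**6. Proof of Theorem 3.** For bounded $u\ge0$ and $1\le n\le N$, the definitions (2.9) and the properties of $R$ give

$$H_Nu\ge u+R^nH_{N-n}u,\qquad S_Nu\ge S_nu+R^nS_{N-n}u,\qquad H_Nu\le S_Nu. \tag{1}$$

Fix $\varepsilon>0$. The sets

$$E_L=\{x:\ f_n(x)>n(g(x)+\varepsilon)\text{ for }n=1,\dots,L\}$$

decrease to the empty set. Put $u_L=f_11_{E_L}$. At each $x$ there is an $n$ with $1\le n\le L$ and $f_n-u_L\le n(g+\varepsilon)$; on $E_L$ take $n=1$. We claim that

$$f_N\le N(g+\varepsilon)+H_Nu_L+L\qquad\text{for all }N. \tag{2}$$

This is clear for $N\le L$. Let $N>L$, and assume it for smaller indices. For $1\le n\le L$, relations (3.2), (3.3) and (1) yield

$$\begin{aligned}f_N&\le f_n+(N-n)(g+\varepsilon)+R^nH_{N-n}u_L+L\\&\le(f_n-u_L)+(N-n)(g+\varepsilon)+H_Nu_L+L.\end{aligned}$$

Choosing $n$ separately at each point proves (2).

Since $u_L\le1_{E_L}$, inequality (2) and hypothesis (2.10) give $\limsup h_N(b)\le\int g\,d\nu+\varepsilon$. In view of (3.3), $h_N(b)$ converges. Theorem 1 now gives the first assertion.

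For the second we need an inequality to take the place of the maximal ergodic theorem.

**Lemma 4.** *If* (2.10) *holds and $0\le u\le1$, then*

$$\int\limsup_{N}\frac{H_Nu}{N}\,d\nu\le\limsup_N\frac1N\int S_Nu\,d\nu. \tag{3}$$

*Proof.* The functions $v_n=\sup_{N\ge n}H_Nu/N$ decrease to $v=\limsup H_Nu/N$. For $N\ge n$ we have $H_{N+1}u\le1+NRv_n$, so $v\le Rv_n$. By (3.1), $v\le Rv$.

The sets

$$F_L=\{x:\ H_nu(x)<n(v(x)-\varepsilon)\text{ for }n=1,\dots,L\}$$

decrease to the empty set. At each $x$ there is an $n$ with $1\le n\le L$ and $S_nu+1_{F_L}\ge n(v-\varepsilon)$. We claim that

$$N(v-\varepsilon)\le S_Nu+H_N1_{F_L}+L. \tag{4}$$

Again this is clear for $N\le L$. For $N>L$ and $1\le n\le L$, apply $R^n$ to the inequality with index $N-n$. Using $v\le R^nv$ and (1), we obtain

$$\begin{aligned}(N-n)(v-\varepsilon)&\le R^nS_{N-n}u+R^nH_{N-n}1_{F_L}+L\\&\le S_Nu+H_N1_{F_L}+L-(S_nu+1_{F_L}).\end{aligned}$$

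Choosing $n$ at each point proves (4). Integrate it, divide by $N$, and let $N\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. ∎

Now assume (2.11), which implies (2.10). By (2) and Lemma 4,

$$\int\Big(\limsup_N\frac{f_N}{N}-g\Big)\,d\nu\le\varepsilon+\limsup_N\frac1N\int S_N1_{E_L}\,d\nu.$$

The right side can be made arbitrarily small, and the integrand is non-negative. Hence $f_N/N\to g$ almost everywhere, and Theorem 3 is proved.

**7. Discussion.** With a single decision, (2.10) and (2.11) coincide, and they hold whenever $\nu$ is invariant. In that case they are also necessary for statement a, since a setwise limit of probability measures is countably additive. Statement c corresponds to the criterion of the linear mean ergodic theorem that the closed convex hull of an orbit contain a fixed point; see [22]. With several decisions (2.10) is not necessary, as §8 will show.

Three examples mark the limits of the theorems.

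*Convergence for one return function is not enough.* The following example is of the type used in [5]. In state $n=0,1,\dots$ we may advance to $n+1$ with no return. Alternatively we may enter a chain of states that pays one unit for $n$ stages and nothing afterwards. Then $f_N(0)/N\to1/2$, while $r_\pi(0)=0$ for every $\pi$. The gap survives uniformly small changes in $b$, so the metric of Theorem 2 cannot be replaced by the uniform one.

*Compactness cannot be omitted from Theorem 1.* From an initial state $x_0$, allow a move to any positive integer $k$. From $k$ the process falls into an absorbing state $0$ with probability $1/k$, and otherwise stays where it is. Writing $b_k=\sup_qb(k,q)$, we have

$$f_{N+1}(x_0)=Nb_0+\sup_{k\ge1}\Big[(b_k-b_0)\sum_{t<N}(1-1/k)^t\Big]+O(1).$$

Hence $f_N(x_0)/N$ converges to $\max(b_0,\limsup b_k)$ for every bounded $b$. Yet every stationary policy has average return $b_0$.

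*Condition* (2.10) *does not give convergence almost everywhere.* Let $\nu$ be the law of a sequence $\omega=(\xi_0,\xi_1,\dots)$ of independent, identically distributed non-negative integers, with $\Pr(\xi_0\ge n)\sim1/(n\log n)$. The states are these sequences together with the integers $j\ge0$.

From $\omega$ we may move either to the shifted sequence $\theta\omega$ or to the integer $\xi_0$. From $j\ge1$ the process moves to $j-1$ and pays one unit. The state $0$ is absorbing, and all other returns vanish. Then

$$f_N(\omega)=\max_{t<N}\min(\xi_t,\,N-1-t).$$

Since $N\Pr(\xi_0>\varepsilon N)\to0$, we have $f_N/N\to0$ in mean. For a set $E$ not containing the state $0$,

$$H_N1_E(\omega)\le\sum_{t<N}1_E(\theta^t\omega)+f_N(\omega),$$

so (2.10) holds. But the Borel–Cantelli lemma gives $\xi_t\ge t$ infinitely often, and for such $t$ we have $f_{2t+1}\ge t$. Thus $f_N/N$ diverges almost everywhere.

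We next record three consequences of the theorems.

First, let $P_q(x,dy)=K(x,y,q)\,dy$ on $[0,1]$, with $K$ bounded, measurable, and continuous in $q$. This is the integral recurrence mentioned in [1]. For $t\ge1$ we have $R^t1_E\le|E|\sup K$. Hence (2.6) holds at every $x$, with no positivity and no continuity in $x$.

Second, let $X$ be countable and $b\ge0$, and suppose $\max_qb(x,q)$ tends to zero as $x$ leaves finite sets. Then (2.6) holds at every $x$, for any transition law satisfying (2.1). Indeed, $u_L\to0$ uniformly, so (6.2) gives convergence for all return functions between $0$ and $b$. These are the only ones used in §5 to derive the formula for $b$.

Third, under statement a of Theorem 1, the normalized optimal discounted return from $\nu$ tends to $\int r\,d\nu$ as the discount factor $\alpha$ tends to one. Summation by parts bounds it above by $(1-\alpha)^2\sum N\alpha^{N-1}h_N(b)$, and the policies in (2.5) supply the lower bound.

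**8. An Inspection and Replacement Process.** The application in [1] is a machine with $k$ possible sources of failure, whose state records an age $n_1,\dots,n_k$ for each source. To apply his theorem Bellman restricted the machine to finitely many states and imposed a condition linking them. We give two ways of dispensing with the finiteness. In both there are finitely many decisions, the cost of a stage is bounded, and $b$ is the negative of that cost.

Suppose first that one decision is a complete overhaul, which leads from any state to the state $x_0$ of a new machine. The ages may be unbounded and the failure probabilities arbitrary. The state may also include measurements of wear, or conditional probabilities of hidden faults.

For any return function, normalized to be non-negative, an overhaul after $N$ stages shows that

$$f_{N+N'+1}(x_0)\ge f_N(x_0)+f_{N'}(x_0). \tag{1}$$

The sequence $f_{N-1}(x_0)$ is therefore superadditive, and $f_N(x_0)/N$ converges. By Theorem 1, for each $\varepsilon>0$ there is a stationary policy whose expected cost per stage, starting from $x_0$, is within $\varepsilon$ of the minimum for all sufficiently long horizons. Condition (2.10) fails here if the machine can age forever without breaking down.

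Suppose next that no overhaul is available and that operating conditions fluctuate. The state is $(\omega,i,n_1,\dots,n_k)$. The variable $\omega$ moves by a transformation preserving a probability measure $\lambda$. The variable $i$ takes finitely many values and records damage, which may be permanent. Initially $\omega$ has law $\lambda$ and all ages are zero.

At each stage an age $n$ either increases by one or returns to zero. We assume that it returns to zero with probability at least $p(n)$, whatever the decision and the rest of the state, and that

$$\sum_ns_n<\infty,\qquad s_n=\prod_{l<n}(1-p(l)). \tag{2}$$

This says that the lifetime with failure probabilities $p(n)$ has finite mean.

Under any policy, a given age equals $n$ at a given stage with probability at most $s_n$. For a set $E$ of states, let $E^K$ be the set of $\omega$ that occur in some state of $E$ having all ages at most $K$. Then, for every $t$,

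$$\int R^t1_E\,d\nu\le\lambda(E^K)+k\sum_{n>K}s_n. \tag{3}$$

If $E_j$ decreases to the empty set, so does $E_j^K$, since only finitely many such states lie over each $\omega$. Letting $j\to\infty$ and then $K\to\infty$ in (3) proves (2.11).

By Theorem 3, the least expected cost per stage converges for almost every $\omega$, and stationary policies approach the limit in mean. No condition linking the different states of damage is needed.

**References**

[1] Bellman, R., *A Markovian decision process*, J. Math. Mech. **6** (1957) pp. 679–684.

[2] Chitashvili, R. Ya., *A controlled finite Markov chain with an arbitrary set of decisions*, Theory Probab. Appl. **20** (1975) pp. 839–847.

[3] Arapostathis, A., Borkar, V. S., Fernández-Gaucherand, E., Ghosh, M. K., and Marcus, S. I., *Discrete-time controlled Markov processes with average cost criterion: a survey*, SIAM J. Control Optim. **31** (1993) pp. 282–344.

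[4] Ross, S. M., *On the nonexistence of ε-optimal randomized stationary policies in average cost Markov decision models*, Ann. Math. Statist. **42** (1971) pp. 1767–1768.

[5] Lehrer, E., and Sorin, S., *A uniform Tauberian theorem in dynamic programming*, Math. Oper. Res. **17** (1992) pp. 303–307.

[6] Monderer, D., and Sorin, S., *Asymptotic properties in dynamic programming*, Int. J. Game Theory **22** (1993) pp. 1–11.

[7] Renault, J., *Uniform value in dynamic programming*, J. Eur. Math. Soc. **13** (2011) pp. 309–330; arXiv:0803.2758.

[8] Renault, J., and Venel, X., *Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces*, Math. Oper. Res. **42** (2017) pp. 349–376.

[9] Venel, X., and Ziliotto, B., *Pathwise uniform value in gambling houses and partially observable Markov decision processes*, arXiv:1505.07495.

[10] Hopf, E., *The general temporally discrete Markoff process*, J. Rational Mech. Anal. **3** (1954) pp. 13–45.

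[11] Wittmann, R., *Hopf's ergodic theorem for nonlinear operators*, Math. Ann. **289** (1991) pp. 239–253.

[12] Gouëzel, S., and Karlsson, A., *Subadditive and multiplicative ergodic theorems*, J. Eur. Math. Soc. **22** (2020) pp. 1893–1915; arXiv:1509.07733.

[13] Hordijk, A., and Kallenberg, L. C. M., *Linear programming and Markov decision chains*, Management Sci. **25** (1979) pp. 352–362.

[14] Borkar, V. S., *A convex analytic approach to Markov decision processes*, Probab. Theory Related Fields **78** (1988) pp. 583–602.

[15] Saks, S., *Addition to the note on some functionals*, Trans. Amer. Math. Soc. **35** (1933) pp. 965–970.

[16] Katznelson, Y., and Weiss, B., *A simple proof of some ergodic theorems*, Israel J. Math. **42** (1982) pp. 291–296.

[17] Aliprantis, C. D., and Border, K. C., *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[18] Brooks, J. K., and Chacon, R. V., *Continuity and compactness of measures*, Adv. Math. **37** (1980) pp. 16–26.

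[19] Balder, E. J., *On ws-convergence of product measures*, Math. Oper. Res. **26** (2001) pp. 494–518.

[20] Fan, K., *Minimax theorems*, Proc. Nat. Acad. Sci. **39** (1953) pp. 42–47.

[21] Blackwell, D., *Positive dynamic programming*, Proc. Fifth Berkeley Symp. Math. Statist. Probab. **1** (1967) pp. 415–418.

[22] Krengel, U., *Ergodic Theorems*, de Gruyter, 1985.
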